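# Size-Independent Semi-Contraction Conditions for Lossy Droop-Controlled Microgrids, Exact over Shunt-Free Network Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—The semi-contraction test of Peng, He, Ru and Geng for droop-controlled microgrids depends on the algebraic connectivity and fails on long lossy feeders. For the same model, this paper derives a test that is checked separately at each line and each bus. Two linear combinations of angle and voltage per bus turn the coupled dynamics into a cooperative system. Every connected network that passes the test is semi-contracting on the prescribed angle and voltage window, for arbitrary time-varying power references. A converse is proved for shunt-free networks with strictly lossy lines and a moderately narrow voltage window. In that class, two inequalities per converter specification are necessary and sufficient for all networks built from given specifications to be semi-contracting. If either fails, one such network has an unstable periodic solution under periodic references. On a single fixed network, neither the new test nor the earlier one implies the other.

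## I. Introduction

Stability guarantees for a microgrid of grid-forming converters must survive two kinds of change. Renewable injections keep moving the operating point, and new converters and lines keep enlarging the network. Contraction analysis handles the first, because it compares trajectories with one another. This leaves a basic question: which converter settings guarantee contraction however large the network becomes?

Using semi-contraction theory [2], Peng, He, Ru and Geng [1, Thm. 1] proved that a lossy droop-controlled microgrid is semi-contracting if $c_\theta c_V>\beta^2$. Here $c_\theta$ and $c_V$ are Euclidean margins of the angle and voltage blocks of the Jacobian, and $\beta$ bounds their coupling. The margin $c_\theta$ is an algebraic connectivity minus a penalty for losses and unequal gains. The angle-only condition of Delabays and Bullo [3] also involves the algebraic connectivity. Section V shows that sharper estimates of these margins cannot remove the dependence on size. With the lines and angle window of [1], the Euclidean seminorm itself fails on a uniform feeder of ten buses.

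Decentralized certificates avoid this dependence but address other properties. The conditions in [4], [5] concern small-signal stability, and [4] assumes lossless lines or a common $R/X$ ratio. The differential passivity conditions in [6] certify a set of equilibria. Order preservation has been used for the angle dynamics alone [7], [8] and for the voltage dynamics alone [9]. In particular, the angle dynamics are cooperative when the line angle and the loss angle sum to less than $\pi/2$ [7]. The coupled Jacobian, however, has off-diagonal entries of both signs.

This paper restores order preservation by a change of coordinates at each bus. Invariant cones are a standard tool [10], as is the max–min seminorm for consensus systems [11], [12]. To our knowledge, the cones for the coupled droop model and the converse result are new. The contributions are as follows.

1. Line and bus inequalities are shown to imply semi-contraction on any connected network, allowing shunts, unequal gains and unequal $R/X$ ratios (Theorem 1). They have a closed-form version (Corollary 1).
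2. Invariant tubes are obtained around any solution that keeps a margin from the operating limits. Their radius does not depend on the network size (Corollary 2).
3. For shunt-free networks with strictly lossy lines and a voltage window satisfying (9), we determine exactly which converter specifications give semi-contraction on every network (Theorem 2).

The necessity in item 3 concerns families of networks under unrestricted references. A particular network may contract without meeting our conditions, and the three-bus example certified in [1] does not meet them.

Section II sets up the model, and Section III proves the local test. Section IV establishes its exactness. Section V compares it with [1], and Section VI concludes.

*Notation:* $\mathbf 1$ is the all-one vector, $e_1=(1,0)^\top$, and $\operatorname{Rot}(\alpha)$ is the counterclockwise planar rotation by $\alpha$. Sums over $k$ run over the neighbors of bus $i$.

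## II. Preliminaries and Formulations

### A. System Modeling

We use the model of [1] on a connected graph with $N\ge2$ converter buses and symmetric admittance matrix $Y=G+jB$. For each line write

$$Y_{ik}=y_{ik}(-\sin\phi_{ik}+j\cos\phi_{ik}),\qquad y_{ik}>0 .$$

The *loss angle* $\phi_{ik}$ satisfies $\tan\phi_{ik}=R_{ik}/X_{ik}$. Put $d_i=\sum_k y_{ik}$, $\theta_{ik}=\theta_i-\theta_k$ and $\alpha_{ik}=\theta_{ik}-\phi_{ik}$. The injections are

$$P_i=G_{ii}V_i^2+\sum_k y_{ik}V_iV_k\sin\alpha_{ik},\qquad Q_i=-B_{ii}V_i^2-\sum_k y_{ik}V_iV_k\cos\alpha_{ik}.\tag{1}$$

In a frame rotating at nominal frequency, the dynamics $\dot x=f(x,t)$ of $x=(\theta,V)$ are

$$\dot\theta_i=-m_i\big(P_i-P_i^{\rm ref}(t)\big),\qquad \tau_i\dot V_i=V_{{\rm nom},i}-V_i-n_i\big(Q_i-Q_i^{\rm ref}(t)\big),\tag{2}$$

with $m_i,n_i,\tau_i>0$ and arbitrary continuous references.

### B. Admissible Domain

Fix $0<\underline V<\overline V$ and $\gamma>0$, with $\gamma+|\phi_{ik}|<\pi/2$ on every line. The admissible domain is the convex set

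$$\mathcal D=\{x:\ \underline V\le V_i\le\overline V\text{ at every bus},\ \ |\theta_{ik}|\le\gamma\text{ on every line}\}.$$

Define the *gain ratio* and the *phase* of converter $i$ by

$$\rho_i=\frac{n_i}{m_i\tau_i},\qquad \psi_i=\arctan\sqrt{\rho_i/\underline V}.\tag{3}$$

### C. Semi-Contraction Preliminaries

The Jacobian $J(x)$ does not depend on the references, and $J(\mathcal D)$ is compact. The Jacobian annihilates the uniform angle shift $\mathbf 1^\theta=(\mathbf 1,0)$. We write a perturbation $z$ bus by bus as $z_i=(\xi_i,\eta_i)=(\delta\theta_i,\delta V_i)$.

**Definition 1 (Semi-contraction [1], [2]).** A network is *semi-contracting* on $\mathcal D$ with rate $c>0$ if some seminorm with kernel $\operatorname{span}\{\mathbf 1^\theta\}$ has matrix measure $\mu(J(x))\le-c$ for all $x\in\mathcal D$.

**Definition 2 (Destabilizable network).** A network is *destabilizable* if, for some smooth periodic references, (2) has a periodic solution in the interior of $\mathcal D$ with a Floquet multiplier of modulus greater than one.

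*Remark 1.* A destabilizable network is not semi-contracting. Its monodromy matrix fixes $\mathbf 1^\theta$, so the unstable multiplier persists on the quotient by $\mathbf 1^\theta$. The bound $\mu(J)\le0$ would make the quotient map nonexpansive.

## III. Cone-Based Contraction Analysis

### A. Cooperative Coordinates

Choose *slopes* $p_i,q_i>0$ at each bus. Define $w=\mathsf Tz$ and a seminorm by

$$w_i^+=\xi_i+\frac{\eta_i}{q_i},\qquad w_i^-=\xi_i-\frac{\eta_i}{p_i},\qquad \|z\|_K=\max_{i,\sigma}w_i^\sigma-\min_{i,\sigma}w_i^\sigma ,\tag{4}$$

where $\sigma\in\{+,-\}$. The set $w_i^\pm\ge0$ is the planar cone spanned by $(1,p_i)$ and $(1,-q_i)$.

Since $\mathsf T\mathbf 1^\theta=\mathbf 1$, the seminorm has the required kernel, and $A(x)=\mathsf TJ(x)\mathsf T^{-1}$ has zero row sums. It remains to make the off-diagonal entries of $A(x)$ nonnegative. Below, $\bar\sigma$ denotes the sign opposite to $\sigma$.

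### B. Blockwise Jacobian Analysis

*1) Line blocks.* The *line condition* requires, for both orientations $(i,k)$ of each line,

$$\begin{aligned}
\gamma-\phi_{ik}+\arctan(p_k/\underline V)+\arctan(\rho_i/p_i)&\le\pi/2,\\
\gamma+\phi_{ik}+\arctan(q_k/\underline V)+\arctan(\rho_i/q_i)&\le\pi/2 .
\end{aligned}\tag{5}$$

**Lemma 1 (Line Positivity).** Under (5), for every line, every $\sigma$ and every $x\in\mathcal D$,

$$A_{i\sigma,k\sigma}>0,\qquad A_{i\sigma,k\bar\sigma}\ge0,\qquad A_{i\sigma,k\bar\sigma}+A_{k\sigma,i\bar\sigma}>0 .$$

If (5) is strict, then also $A_{i\sigma,k\bar\sigma}>0$.

*2) Bus blocks.* For $s\ne0$ let

$$H_i(s)=\sum_k y_{ik}V_k\Big[(V_i+\rho_i)\cos\alpha_{ik}+\Big(s-\frac{\rho_iV_i}{s}\Big)\sin\alpha_{ik}\Big]+2V_i\,(sG_{ii}+\rho_iB_{ii}).$$

Let $\bar H_i(s)$ be its maximum over independent choices of $V_i,V_k\in[\underline V,\overline V]$ and $|\theta_{ik}|\le\gamma$. The *bus condition* is

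$$m_i\tau_i\max\{\bar H_i(p_i),\ \bar H_i(-q_i)\}\le1 .\tag{6}$$

**Lemma 2 (Bus Positivity).** Under (6), $A_{i\sigma,i\bar\sigma}(x)\ge0$ on $\mathcal D$.

Both lemmas are proved in Appendix A. Condition (5) limits the reactive droop relative to $m_i\tau_i$. Condition (6) asks the voltage loop to be faster than the angle loop.

### C. Contraction Stability Conditions

Let $D$ be the diameter of the graph, and let $\Lambda$ be the maximum of $-A_{aa}(x)$ over all indices $a$ and all $x\in\mathcal D$. Let $\epsilon$ be the minimum of $A_{i\sigma,k\sigma}$ and $\frac12(A_{i\sigma,k\bar\sigma}+A_{k\sigma,i\bar\sigma})$ over oriented lines, signs and $\mathcal D$. Under (5) and (6), the lemmas, compactness and the zero row sums give $0<\epsilon\le\Lambda$.

**Theorem 1 (Local Semi-Contraction Condition).** Suppose that (5) holds on every line and (6) at every bus. Put

$$c=\frac{\Lambda}{2D+1}\Big(\frac{\epsilon}{e\Lambda}\Big)^{2D+1},\qquad g(t)=\min\{1,\ 1.06\,e^{-ct}\}.$$

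(i) If $\dot z=\bar J(t)z$ with measurable $\bar J(t)\in\operatorname{conv}J(\mathcal D)$, then $\|z(t)\|_K\le g(t)\|z(0)\|_K$.

(ii) The network is semi-contracting on $\mathcal D$ with rate $c$, in a seminorm satisfying $\|z\|_K\le\|z\|_*\le1.06\|z\|_K$.

(iii) If the graph is complete and (5) is strict, the network is semi-contracting in $\|\cdot\|_K$ with rate $2(N-1)\epsilon_0$. Here $\epsilon_0>0$ is the minimum of $A_{i\sigma,k\sigma'}(x)$ over $i\ne k$, both signs and $\mathcal D$.

*Proof.* (i) We adapt the propagation argument for consensus systems [11]. The entry bounds and zero row sums pass to convex combinations. Hence $\max w$ is nonincreasing and $\min w$ is nondecreasing. Unless $w(0)$ is constant, we may normalize $\min w(0)=0$ and $\max w(0)=1$. Let the maximum be attained at a coordinate of sign $\sigma$.

The vector $v=e^{\Lambda t}w$ obeys a linear equation with an entrywise nonnegative matrix, so every coordinate of $v$ is nondecreasing. Divide time into steps of length $1/\Lambda$, and put $\varepsilon=\epsilon/\Lambda\le1$.

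If $v_k^\sigma\ge b$ at the start of a step, then $v_i^\sigma\ge\varepsilon b$ at its end for each neighbor $i$. After $D$ steps, all $v_i^\sigma\ge\varepsilon^D$. During the next step, on any line,

$$\tfrac{d}{dt}\big(v_i^{\bar\sigma}+v_k^{\bar\sigma}\big)\ge2\epsilon\,\varepsilon^D ,$$

so one of these two coordinates reaches $\varepsilon^{D+1}$. After $D$ more steps, every coordinate of $v$ is at least $\varepsilon^{2D+1}$.

Thus $\delta\le w(t_0)\le1$ entrywise, where $t_0=(2D+1)/\Lambda$ and $\delta=(\varepsilon/e)^{2D+1}\le e^{-3}$. Repeating the argument gives

$$\|z(t)\|_K\le(1-\delta)^{\lfloor t/t_0\rfloor}\|z(0)\|_K\le e^{\delta}e^{-ct}\|z(0)\|_K ,$$

and $e^\delta<1.06$.

(ii) We use the usual converse Lyapunov construction [13]. Let $\|z\|_*$ be the supremum of $e^{ct}\|z(t)\|_K$ over $t\ge0$ and all solutions in (i) starting at $z$. This is a seminorm, and (i) gives the stated bounds. Concatenating solutions gives $\|e^{tJ(x)}z\|_*\le e^{-ct}\|z\|_*$, so $\mu_*(J(x))\le-c$.

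(iii) Let $w_a$ be a maximal coordinate, located at bus $i$, and $w_b$ a minimal one, located at bus $k$. Then

$$\dot w_a-\dot w_b\le-\epsilon_0\Big[\sum_{l\text{ not at }i}(w_a-w_l)+\sum_{l\text{ not at }k}(w_l-w_b)\Big]\le-2(N-1)\epsilon_0(w_a-w_b).$$

Indeed, each index common to both sums contributes $w_a-w_b$. When $i\neq k$, so do $l=a$ and $l=b$. ∎

**Corollary 1 (Closed-Form Test).** Suppose $B_{ii}\le0$ at every bus. Theorem 1 applies with $p_i=q_i=\underline V\tan\psi_i$ if

$$\gamma+|\phi_{ik}|+\psi_i+\psi_k\le\pi/2\quad\text{on every line},\tag{7}$$

$$m_i\tau_i\overline V^2\big(d_i\sec^2\psi_i+2|G_{ii}|\tan\psi_i\big)\le1\quad\text{at every bus}.\tag{8}$$

*Proof.* With these slopes, (5) is (7). Put $t=\tan\psi_i$, so that $\rho_i=\underline Vt^2$. For $s=\pm\underline Vt$, each bracket in $H_i$ is at most

$$\sqrt{(V_i+\underline Vt^2)^2+t^2(V_i-\underline V)^2}=\sqrt{(1+t^2)(V_i^2+t^2\underline V^2)}\le\overline V(1+t^2).$$

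The last term of $H_i$ is at most $2\overline V^2t|G_{ii}|$. Hence (8) implies (6). ∎

*Remark 2.* Any gains $m_i$, and thus any active power sharing, can be accommodated. One chooses $\psi_i$ from (7), then $\tau_i$ from (8), and then $n_i$ from (3).

**Corollary 2 (Invariant Tubes).** Assume (5) and (6). For a solution $x$ and an absolutely continuous reference path $x_c$, put

$$R(t)=g(t)\|x(0)-x_c(0)\|_K+\int_0^tg(t-s)\,\|f(x_c(s),s)-\dot x_c(s)\|_K\,ds .$$

Suppose that for all $t\ge0$, on every line and at every bus,

$$|\theta_{c,ik}(t)|+R(t)<\gamma,\qquad V_{c,i}(t)\pm\frac{p_iq_i}{p_i+q_i}R(t)\in(\underline V,\overline V).$$

Then $x(t)\in\mathcal D$ and $\|x(t)-x_c(t)\|_K\le R(t)$ for all $t\ge0$.

*Proof.* By (4), $\|z\|_K\le R$ implies $|\xi_i-\xi_k|\le R$ and $|\eta_i|\le Rp_iq_i/(p_i+q_i)$. So the tube lies in the interior of $\mathcal D$. While $x\in\mathcal D$, the difference $z=x-x_c$ satisfies $\dot z=\bar J(t)z+f(x_c,t)-\dot x_c$, where $\bar J$ averages $J$ along the segment from $x_c$ to $x$. Theorem 1(i) and variation of constants give $\|z\|_K\le R$, which rules out a first exit from $\mathcal D$. ∎

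If $x_c$ is itself a solution, then $R(t)\le R(0)$. The admissible initial deviation is then set by the local margins alone, whatever $N$ is.

## IV. Exactness of the Local Conditions

Fix loss angles $\underline\phi,\overline\phi$ such that

$$0<\underline\phi\le\overline\phi<\pi/2-\gamma,\qquad \overline V\le(1+\sin\underline\phi)\,\underline V .\tag{9}$$

For the window $[0.95,1.05]$, the last inequality holds when $R/X\ge0.11$. Let $\mathcal N$ be the class of connected networks that are shunt-free, meaning $Y\mathbf 1=0$, and have all loss angles in $[\underline\phi,\overline\phi]$. Define the *bus index*

$$\chi_i=m_i\tau_i\inf_{p>0}\bar H_i(p).$$

The slopes couple (5) to (6). The next lemma removes this coupling.

**Lemma 3 (Compatibility of Slopes).** Suppose a network in $\mathcal N$ has $\gamma+\overline\phi+\psi_i+\psi_k\le\pi/2$ on every line and $\chi_i\le1$ at every bus. Then (5) and (6) hold for some slopes.

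The following two lemmas show that neither bound can be relaxed.

**Lemma 4 (Phase Obstruction).** Let $\psi\in(0,\pi/2)$ satisfy $\gamma+\overline\phi+2\psi>\pi/2$, and let $\kappa>0$. Then $\mathcal N$ contains a destabilizable network with $\psi_i=\psi$ and $m_i\tau_id_i\le\kappa$ at every bus.

**Lemma 5 (Bus Obstruction).** Let a bus $o$ of a network in $\mathcal N$ have $\chi_o>1$, and let $\psi\in(0,\pi/2)$ and $\kappa>0$. Then $\mathcal N$ contains a destabilizable network in which one bus has the gains and lines of $o$ plus one arbitrarily weak line, and all other buses have $\psi_i=\psi$ and $m_i\tau_id_i\le\kappa$.

Lemma 3 is proved in Appendix B, and Lemmas 4 and 5 in Appendix C.

A *specification* is a pair $(\psi,\kappa)\in(0,\pi/2)\times(0,\infty)$. Bus $i$ *meets* it if $\psi_i=\psi$ and $m_i\tau_id_i\le\kappa$. Let $h(\psi)$ be the supremum of $\inf_{p>0}\bar H_i(p)/d_i$ over all buses of phase $\psi$ in networks of $\mathcal N$.

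For a common loss angle $\phi$, this is a one-line problem. With $\rho=\underline V\tan^2\psi$,

$$h(\psi)=\inf_{p>0}\ \max_{V,V'\in[\underline V,\overline V],\ |\vartheta-\phi|\le\gamma}F(p),$$

$$F(s)=V'\Big[(V+\rho)\cos\vartheta+\Big(\frac{\rho V}{s}-s\Big)\sin\vartheta\Big]+2V(s\sin\phi-\rho\cos\phi).\tag{10}$$

**Theorem 2 (Exact Size-Independent Condition).** Assume (9), and let $\mathcal K$ be any set of specifications. The following are equivalent.

(a) Every network in $\mathcal N$ in which each bus meets some specification of $\mathcal K$ is semi-contracting on $\mathcal D$.

(b) No such network is destabilizable.

(c) Every $(\psi,\kappa)\in\mathcal K$ satisfies

$$\gamma+\overline\phi+2\psi\le\pi/2\qquad\text{and}\qquad\kappa\,h(\psi)\le1 .\tag{11}$$

*Proof.* Assume (c). Averaging the first inequality over the two ends of a line gives the line hypothesis of Lemma 3. The second inequality gives $\chi_i\le1$. Theorem 1 then yields (a), and Remark 1 shows that (a) implies (b).

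If the first inequality in (11) fails for some specification, Lemma 4 contradicts (b). If the second fails, there is a bus of phase $\psi$ with $m_o\tau_od_o<\kappa$ and $\chi_o>1$. It still meets the specification after a sufficiently weak line is added, so Lemma 5 contradicts (b). ∎

*Remark 3.* No other choice of seminorm can certify a larger set of specifications on $\mathcal N$. The counterexamples may be large and may use large, fast references. Such references are allowed in Theorem 1 and in [1, Thm. 1]. We make no necessity claim for constant or slowly varying references.

## V. Case Studies

### A. Limits of the Euclidean Test

The hypothesis of [1, Thm. 1] requires $\xi^\top J_{\theta\theta}(x)\xi<0$ for all nonzero $\xi\perp\mathbf 1$ and all $x\in\mathcal D$, where $J_{\theta\theta}$ is the angle block.

**Proposition 1.** This requirement fails in both of the following cases.

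(i) The network is a path with identical lines of loss angle $\phi>0$, equal gains $m_i$, and $N\ge2+2\cot\gamma\cot\phi$.

(ii) The network has $N\ge3$, and $(m_1,\tau_1)$ is replaced by $(\lambda m_1,\tau_1/\lambda)$ with $\lambda$ sufficiently large.

*Proof.* (i) Take equal voltages $V$ and $\xi_i=i-(N+1)/2$. On each line set $\theta_{ik}=\gamma$, where $i$ is an endpoint with $|\xi_i|\le|\xi_k|$. Then

$$\frac{\xi^\top J_{\theta\theta}\xi}{myV^2}=-(N-1)\cos\gamma\cos\phi+\sin\gamma\sin\phi\sum_{\rm lines}|\xi_i^2-\xi_k^2| .$$

The sum is at least $N(N-2)/2$, so the right side is positive.

(ii) Put $a_{1k}=y_{1k}V_1V_k\cos\alpha_{1k}$, with $a_{1k}=0$ for non-neighbors. Choose a state at which the $a_{1k}$, $k\ne1$, are not all equal. The coefficient of $\lambda$ in the quadratic form is $-m_1\xi_1\sum_ka_{1k}(\xi_1-\xi_k)$. This is a product of two linearly independent linear forms on $\mathbf 1^\perp$, so it takes a positive value. ∎

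By contrast, (5) and (6) do not involve $N$, and the replacement in (ii) leaves them unchanged.

### B. An Explicit Threshold

Take the line impedance $0.08+j0.11$, the angle limit $\gamma=20^\circ$ and the window $[0.95,1.05]$ from [1]. Then $\phi\approx36.03^\circ$ and (9) holds. By Proposition 1, the Euclidean test fails on every uniform feeder with $N\ge10$, whatever $n_i$ and $\tau_i$ are.

The exact phase limit in (11) is $\psi\approx16.99^\circ$. Choose $\psi=16^\circ$, so that $\rho\approx0.0781$. Corollary 1 certifies all shunt-free networks with this loss angle and $m_i\tau_id_i\le0.63$.

Formula (10) gives $1.305<h(\psi)<1.307$. For the upper bound, take $p=0.163$ and bound the bracket by its amplitude. For the lower bound, take $V=V'=1.05$ and $\vartheta=\phi-\gamma$, and minimize over $p$. Hence every such network is semi-contracting under the limit $\kappa=0.76$, while the limit $\kappa=0.77$ admits a destabilizable one.

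The converters in the three-bus example of [1] have $\psi_i>40^\circ$, far beyond the phase limit. By Lemma 4, converters with any one of those gain ratios can be assembled into a destabilizable network. The certificate in [1] therefore relies on that particular network.

## VI. Conclusion

A change of coordinates at each bus makes the coupled droop dynamics cooperative under local inequalities, and this yields semi-contraction on networks of any size. For shunt-free families satisfying (9), the two inequalities in (11) are necessary and sufficient.

The general rate in Theorem 1 decays exponentially with the diameter and is not claimed to be optimal. Exactness in the presence of shunts remains open, as do extensions to power filters and line dynamics.

## Appendix A: Jacobian Blocks and Proofs of Lemmas 1 and 2

Differentiating (1) and (2) gives, for neighbors $i$ and $k$,

$$J_{ik}=m_iy_{ik}V_i\operatorname{diag}(1,\rho_i)\operatorname{Rot}(\alpha_{ik})\operatorname{diag}(V_k,1).\tag{12}$$

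With $C_i=\sum_ky_{ik}V_k\cos\alpha_{ik}$ and $S_i=\sum_ky_{ik}V_k\sin\alpha_{ik}$,

$$J_{ii}=\begin{bmatrix}-m_iV_iC_i&-m_i(2V_iG_{ii}+S_i)\\-m_i\rho_iV_iS_i&-1/\tau_i+m_i\rho_i(2V_iB_{ii}+C_i)\end{bmatrix}.\tag{13}$$

At bus $i$, the $+$ and $-$ rows of $\mathsf T$ are $(1,1/q_i)$ and $(1,-1/p_i)$. The corresponding columns of $\mathsf T^{-1}$ are positive multiples of $(1,p_i)^\top$ and $(1,-q_i)^\top$.

*Proof of Lemma 1.* By (12), $A_{i\sigma,k\sigma'}$ is a positive multiple of $\cos(\alpha_{ik}+b^{\sigma'}-a^\sigma)$, where

$$a^+=\arctan\frac{\rho_i}{q_i},\quad a^-=-\arctan\frac{\rho_i}{p_i},\quad b^+=\arctan\frac{p_k}{V_k},\quad b^-=-\arctan\frac{q_k}{V_k}.$$

The largest of the four arguments belongs to $(\sigma,\sigma')=(-,+)$. By (5) it is at most $\pi/2$, and equality requires $\theta_{ik}=\gamma$. The smallest belongs to $(+,-)$. It is at least $-\pi/2$, and equality requires $\theta_{ik}=-\gamma$. The other two lie strictly between these.

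Since $\theta_{ki}=-\theta_{ik}$ and $\gamma>0$, the same equality cannot hold for both orientations. If (5) is strict, neither equality occurs. ∎

*Proof of Lemma 2.* By (13),

$$(1,\,-1/s)\,J_{ii}\,(1,\,s)^\top=1/\tau_i-m_iH_i(s).\tag{14}$$

The entries $A_{i-,i+}$ and $A_{i+,i-}$ are positive multiples of (14) at $s=p_i$ and $s=-q_i$. ∎

## Appendix B: Proof of Lemma 3

Fix a bus and drop its index. Without shunts, $G_{ii}=\sum_ky_{ik}\sin\phi_{ik}$ and $B_{ii}=-\sum_ky_{ik}\cos\phi_{ik}$. Hence $H$ is a sum of terms $y_{ik}F$, with $F$ as in (10) and $(V,V',\phi,\vartheta)=(V_i,V_k,\phi_{ik},-\alpha_{ik})$.

For fixed $V$ and $\phi$, let $\bar F(s)$ be the maximum of $F(s)$ over $V'$ and $\vartheta$. An inequality between two values of $\bar F$ that holds for all $V$ and $\phi$ passes to $\bar H$.

Put $\nu=\sin\underline\phi$ and $\vartheta_0=\max\{\phi-\gamma,0\}$. Define $p_-<q<p_+$ by

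$$q=\sqrt{\rho\underline V},\qquad p_+=q\sqrt{\tfrac{1+\nu}{1-\nu}},\qquad\arctan(\rho/p_-)=\psi+\overline\phi .$$

The hypothesis gives $\psi+\overline\phi<\pi/2$, so $p_-$ exists. By (9), $\overline V\le2\underline V$.

*Step 1: $\bar F(-q)\le\bar F(p)$ for all $p>0$.* Let $F_0=\overline V(V+\rho)\cos\vartheta_0-2V\rho\cos\phi$. Choosing $V'=\overline V$ and $\vartheta=\vartheta_0\in[0,\phi]$ gives

$$\bar F(p)\ge F_0+p\,(2V\sin\phi-\overline V\sin\vartheta_0)\ge F_0 .$$

On the other hand, $\cos\vartheta\le\cos\vartheta_0$ and $|\rho V/q-q|\le q\nu$. Therefore $\bar F(-q)\le F_0+q(\overline V\nu-2V\sin\phi)\le F_0$.

*Step 2: $\bar F(p)\ge\bar F(p_+)$ for $p\ge p_+$.* Since $p_+^2\ge\rho V$, the coefficient of $\sin\vartheta$ in $F(p_+)$ is nonpositive. So $F(p_+)$ has a maximizer with $\vartheta\le\vartheta_0\le\phi$. At this maximizer and for $p\ge p_+$,

$$\partial_pF=2V\sin\phi-V'\Big(1+\frac{\rho V}{p^2}\Big)\sin\vartheta\ \ge\ V\sin\phi\Big(2-\frac{V'}V-\frac{\rho V'}{p^2}\Big)\ge0,$$

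because $V'/V\le1+\nu$ and $\rho V'/p^2\le1-\nu$.

*Step 3: $\bar F(p)\ge\bar F(p_-)$ for $p\le p_-$.* The bracket in $F(p_-)$ is a positive multiple of $\cos(\vartheta-\vartheta^*)$, where

$$\vartheta^*=\arctan(\rho/p_-)-\arctan(p_-/V)\in[\overline\phi,\pi/2).$$

Thus $F(p_-)$ is maximized at $\vartheta=\min\{\vartheta^*,\phi+\gamma\}\ge\phi$ and $V'=\overline V$. For $p\le p_-$ we have $\rho V/p^2\ge1$. At this maximizer, therefore, $\partial_pF\le2(V-\overline V)\sin\phi\le0$.

*Step 4: choice of slopes.* By Steps 2 and 3, $\bar H$ attains its infimum over $p>0$ in $[p_-,p_+]$. Take such a minimizer as $p_i$, and take $q_i=q$. Step 1 and $\chi_i\le1$ give (6).

The second inequality in (5) now reads $\gamma+\phi_{ik}+\psi_k+\psi_i\le\pi/2$, which holds. For the first, let $M=p_+/q$ and $t=\tan\psi$. Then

$$\tan\big(\arctan(Mt)-\psi\big)=\frac{(M-1)t}{1+Mt^2}\le\frac{M-1}{2\sqrt M}\le\frac{M^2-1}{2M}=\tan\underline\phi .$$

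Hence $\arctan(p_k/\underline V)\le\psi_k+\underline\phi$, while $\arctan(\rho_i/p_i)\le\psi_i+\overline\phi$. Since $\phi_{ik}\ge\underline\phi$, the left side of the first inequality is at most $\gamma+\overline\phi+\psi_i+\psi_k\le\pi/2$. ∎

## Appendix C: Proofs of the Obstructions

Each violation produces a step response that leaves $[0,1]$. We first show that such a response can be closed into an unstable loop.

### A. From Overshoot to Instability

As an intermediate device we allow *stiff* buses. They have $n_i=0$, and their perturbation $\eta_i\equiv0$ is deleted. The *flat state* is $\theta=0$, $V=\underline V\mathbf 1$.

A *schedule* is a map $x:[0,T]\to\mathcal D$ with finitely many constant pieces. It is *expanding* if the transition matrix of $\dot z=J(x(t))z$ has spectral radius greater than one. This property survives small changes of the transition matrix. We use two facts.

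**(F1)** *At the flat state of a network in $\mathcal N$, hold $\xi_u=0$ on a nonempty set of stiff buses. Then all other perturbations decay.*

To see this, let $L_b$ and $L_g$ be the Laplacians with weights $y_{ik}\cos\phi_{ik}$ and $y_{ik}\sin\phi_{ik}$. With $V=\underline V$,

$$\delta P=V^2L_b\xi+VL_g\eta,\qquad\delta Q=-V^2L_g\xi+VL_b\eta .$$

Let $W=\frac12\sum\xi_i^2/m_i+\frac12\sum\tau_i\eta_i^2/(n_iV)$, summed over the free coordinates. The cross terms in its derivative cancel, leaving the negative definite form

$$\dot W=-V^2\xi^\top L_b\xi-\eta^\top L_b\eta-\sum\eta_i^2/(n_iV).$$

**(F2)** *Tikhonov's theorem in the linear case* [15, Thm. 11.1]. Consider

$$\dot u=M_{11}u+M_{12}v,\qquad\varepsilon\dot v=M_{21}(\varepsilon)u+M_{22}(\varepsilon)v,$$

with coefficients affine in $\varepsilon$ and $M_{22}(0)$ Hurwitz. For fixed $t>0$ and $\varepsilon\downarrow0$, the solution tends to that of the reduced system, in which $v=-M_{22}(0)^{-1}M_{21}(0)u$.

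The limit does not depend on $v(0)$. Applying this piece by piece shows that a schedule that is expanding for the reduced system is expanding for small $\varepsilon$.

**Lemma 6 (Feedback Construction).** Let $\Gamma\in\mathcal N$ contain a nonempty set $U$ of stiff buses and a further stiff bus $r$. Take a schedule in which the angles of these buses lie in $[-\gamma,\gamma]$. Hold $\xi_u=1$ on $U$, start all other perturbations at zero, and put $\Theta=\xi_r(T)$. Suppose $\Theta\notin[0,1]$.

Then, for any $\psi\in(0,\pi/2)$ and $\kappa>0$, the class $\mathcal N$ contains a destabilizable network in which the non-stiff buses of $\Gamma$ keep their gains and lines and all other buses meet $(\psi,\kappa)$.

*Proof. Step 1: an ideal cycle.* Add two isolated stiff buses $a$ and $b$, and temporarily set $m_u=0$ on $U$. Allow instantaneous copy operations $\xi_i:=\xi_k$. Run the following cycle.

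1. Copy $\xi_a$ to every bus of $U$, and wait at the flat state for a time $T_0$.
2. Copy $\xi_b$ to every bus of $U$, and run the given schedule.
3. Copy $\xi_r$ to $b$ if $\Theta>1$, and to $a$ if $\Theta<0$.

As $T_0\to\infty$, by (F1) the first stage leaves $\Gamma$ at $\xi_a\mathbf 1^\theta$. The second gives $\xi_r=\xi_a+\Theta(\xi_b-\xi_a)$. The limiting cycle therefore multiplies the functional $\xi_b-\xi_a$ by $\Theta>1$ or by $1-\Theta>1$. Fix a finite $T_0$, and then small $m_u>0$, so that the cycle remains expanding.

*Step 2: finite copy rates.* Let $E$ be the matrix of the single coupling $\dot\xi_i=\xi_k-\xi_i$. As $K\to\infty$, $e^{KE}$ tends to the copy operation. For fixed $K$, the matrix $e^{(K/\lambda)(J+\lambda E)}$ tends to $e^{KE}$ as $\lambda\to\infty$.

We may thus replace each copy by a short flat interval during which the term $\lambda(\xi_k-\xi_i)$ is added to $\dot\xi_i$. Fix $K$ and $\lambda$ so that the cycle is still expanding.

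*Step 3: realization by lossy lines.* For each copy, join its two buses by a new path $i=0,1,\dots,3L=k$. Its lines have magnitude $y$ and loss angle $\phi=\overline\phi$. Its interior buses are stiff, have voltage $\underline V$, and share a gain $m'$. Buses $a$ and $b$ stay at angle zero and voltage $\underline V$.

Write $a_{jl}=yV_jV_l\cos(\theta_{jl}-\phi)>0$ and $\Delta_j=\xi_j-\xi_{j-1}$. The interior block is the negative of a grounded Laplacian with positive weights, so it is Hurwitz. In the reduced system for $m'\to\infty$,

$$a_{j,j-1}\Delta_j=a_{j,j+1}\Delta_{j+1},\qquad\sum_j\Delta_j=\xi_k-\xi_i .$$

The path then adds $m_ia_{01}\Delta_1$ to $\dot\xi_i$ and $-m_ka_{3L,3L-1}\Delta_{3L}$ to $\dot\xi_k$.

Outside its copy interval, set all interior angles of the path to zero. This respects $\mathcal D$, since the end angles lie in $[-\gamma,\gamma]$. Then $\Delta_2=\dots=\Delta_{3L-1}$, and the two end increments are positive multiples of this value, with factors independent of $L$. Both added terms are $O(1/L)$.

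During its copy interval, both ends have angle zero. Let $\theta_j-\theta_{j-1}$ repeat the pattern $(-\gamma,\gamma/2,\gamma/2)$. The pattern sums to zero, so this state also lies in $\mathcal D$. Now $\Delta_{j+3}=\omega\Delta_j$, where

$$\log\omega=2\ell(\gamma/2)-\ell(\gamma),\qquad\ell(\vartheta)=\log\frac{\cos(\vartheta-\phi)}{\cos(\vartheta+\phi)}=2\operatorname{artanh}(\tan\vartheta\tan\phi).$$

The function $\ell$ is strictly convex on $[0,\gamma]$ and vanishes at zero, so $\omega<1$. As $L\to\infty$, we obtain $\Delta_{3L}\to0$ and $\Delta_1\to c_0(\xi_k-\xi_i)$, with $c_0>0$ independent of $y$. Choose $y$ so that $m_ia_{01}c_0=\lambda$.

On every piece of the cycle, the reduced matrices now converge to those of Step 2. Fix a large $L$ and then, by (F2), a large $m'$. This gives a connected network with an expanding schedule. All new lines end at stiff buses.

*Step 4: removal of stiff buses and smoothing.* Give each stiff bus $\tau_i=\varepsilon$ and $n_i=\rho m_i\varepsilon$, where $\rho=\underline V\tan^2\psi$. Its voltage perturbation obeys $\varepsilon\dot\eta_i=-\eta_i-\varepsilon\rho m_i\,\delta Q_i$. For small $\varepsilon$ the bus meets $(\psi,\kappa)$, and by (F2) the schedule remains expanding.

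Extend the schedule periodically, mollify it, and shrink it slightly toward an interior point of the convex set $\mathcal D$. The Jacobian changes arbitrarily little in $L^1$ over a period, so a multiplier of modulus greater than one persists. Since all $m_i,n_i>0$, we can solve (2) for smooth periodic references that make this path a solution. ∎

### B. Proof of Lemma 4

Put $\alpha=\gamma+\overline\phi$, $\zeta=\tan^2\psi$ and $Z=\operatorname{diag}(1,\zeta)\operatorname{Rot}(-\alpha)$. We claim that $e_1^\top Z^{L+1}e_1<0$ for some $L\ge1$.

Let $t_0=0$. While $t_j<\cot\alpha$, the matrix $Z$ maps $(1,-t_j)^\top$ to a positive multiple of $(1,-t_{j+1})^\top$, where

$$t_{j+1}=\zeta\,\frac{\sin\alpha+t_j\cos\alpha}{\cos\alpha-t_j\sin\alpha}.$$

This sequence increases. If it stayed below $\cot\alpha$, it would converge to a fixed point $t>0$, and then

$$(1-\zeta)\cos\alpha=(t+\zeta/t)\sin\alpha\ge2\sqrt\zeta\sin\alpha .$$

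This says $\cos(\alpha+2\psi)\ge0$, contrary to $\pi/2<\alpha+2\psi<3\pi/2$.

So some $t_j\ge\cot\alpha$. The vector $Z^{j+1}e_1$ then has a nonpositive first entry and a negative second entry. If the first entry is zero, one more application of $Z$ makes it negative. This proves the claim.

Take a path $0,1,\dots,2L+2$ with loss angles $\overline\phi$. Buses $1,\dots,L$ meet $(\psi,\kappa)$, and the others are stiff. Use the constant schedule with all voltages $\underline V$, in which the angle starts at zero, falls by $\gamma$ along each of the first $L+1$ lines, and rises by $\gamma$ along each remaining line. Let $U=\{0\}$ and $r=2L+2$.

There is a unique shortest walk from $0$ to $r$. The step response is therefore

$$\xi_r(T)=\frac{T^{r}}{r!}\,e_1^\top J_{r,r-1}\cdots J_{1,0}\,e_1+O(T^{r+1}).$$

By (12), conjugation by $\operatorname{diag}(\underline V,1)$ turns $J_{1,0},\dots,J_{L,L-1}$ into positive multiples of $Z$. It turns the first row of $J_{L+1,L}$ into a positive multiple of the first row of $Z$. The remaining factors act between stiff buses as positive scalars.

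The leading coefficient is thus a positive multiple of $e_1^\top Z^{L+1}e_1<0$. For small $T$ we have $\Theta<0$, and Lemma 6 applies. ∎

### C. Proof of Lemma 5

End each line of $o$ at its own stiff bus, and let $U$ consist of these buses. Keep $\theta_o=0$. With $\xi_u=0$ on $U$, the perturbation at $o$ obeys the planar system $\dot z_o=J_{oo}z_o$. We steer its direction, as is customary for planar switched systems [14].

Put $c_1=\tan\underline\phi/\underline V$. We claim that each direction on the counterclockwise arc from $(1,0)$ to $(-c_1,1)$ is turned strictly counterclockwise by some admissible $J_{oo}$.

For a direction $(1,s)$ with $s>0$, (14) shows that the slope $s=\eta_o/\xi_o$ satisfies

$$\dot s=s\,\big(m_oH_o(s)-1/\tau_o\big).$$

Since $\chi_o>1$, this is positive at some state of the star.

For the other directions use the flat state. With $V=\underline V$, $G_o=G_{oo}>0$ and $B_o=-B_{oo}>0$,

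$$J_{oo}=\begin{bmatrix}-m_oV^2B_o&-m_oVG_o\\ m_o\rho_oV^2G_o&-1/\tau_o-m_o\rho_oVB_o\end{bmatrix}.$$

The positive lower left entry handles $(1,0)$. At $(-u,1)$, the quantity $u=-\xi_o/\eta_o$ satisfies

$$\dot u=m_oV(G_o-VB_ou)+u\big(1/\tau_o+m_o\rho_oVB_o+m_o\rho_oV^2G_ou\big).$$

This is positive for $0\le u\le c_1$, because $G_o/B_o\ge\tan\underline\phi$. The claim follows.

The supremum of the polar angles reachable from $e_1$ by schedules cannot lie on this closed arc. Otherwise, the matrix that turns that direction would turn a neighborhood of it and carry the solution further. Hence some schedule steers $z_o(0)=e_1$ to a point with $\xi_o+c_1\eta_o<0$. Append a flat interval short enough to preserve this inequality, and let $T$ be the final time.

Attach a stiff bus $r$ to $o$ by a line of magnitude $y_r$ and loss angle $\underline\phi$. Keep $\theta_r=0$ and $V_r=\underline V$, and start from $\xi_r(0)=1$. With $\lambda=m_ry_r$,

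$$\dot\xi_r=\lambda\,\underline V\,V_o\cos\underline\phi\,\Big(\xi_o+\frac{\tan\underline\phi}{V_o}\,\eta_o-\xi_r\Big).$$

As $y_r\to0$ with $\lambda$ fixed, the effect of $r$ on $o$ vanishes. In that limit, $\xi_r(T)\to\xi_o(T)+c_1\eta_o(T)<0$ as $\lambda\to\infty$. Fix a large $\lambda$ and then any sufficiently small $y_r>0$, so that $\xi_r(T)<0$.

Subtracting this solution from $\mathbf 1^\theta$ gives the step response of Lemma 6, with $\Theta=1-\xi_r(T)>1$. That lemma completes the proof. ∎
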